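# When Do Pairwise Prices Stop AI Agents from Asking? Worst-Case Limits of Coordination Under Shared Human Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

AI agents that work for one person compete for that person's attention when they need clarification. Wang, Liu, and Wang (2026) coordinate such agents with the Pairwise Coordination Policy (PCP), which builds a value estimate from exactly solved one- and two-task problems. They leave open whether a constant-factor guarantee holds when agents can search for the missing information, and whether their factor of two is tight when no search can succeed. We answer both questions negatively for PCP. First, PCP is optimal for two tasks but can be arbitrarily far from optimal for three when the human is rarely available. Larger subproblems do not remove this failure. For every $k\ge2$, the analogous policy built from all subproblems of at most $k$ tasks has an unbounded ratio on $k+1$ tasks. In contrast, the policy that ignores congestion has ratio at most $n$ on $n$ tasks. Second, when no search can succeed, we lower the factor of two to $1+1/\sqrt2$. In this regime, the golden ratio is PCP's exact worst-case ratio if the human is always available. At every other availability, it is the exact ratio up to an additive term of a constant number of expected waits per task. All results hold for every tie rule.

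## 1 Introduction

A person who supervises several AI agents can answer only one of their questions at a time. An agent that lacks a piece of information must therefore choose between waiting for that person and searching the records itself, and its choice affects the other agents. Solving the joint problem exactly is impractical for all but small groups. A natural remedy is to solve it for every pair of agents and add up the delays that the pairs impose on each other.

Wang, Liu, and Wang (2026), henceforth WLW, develop this idea into the Pairwise Coordination Policy (PCP). On their benchmark of three- and four-task portfolios, PCP is always within 1.87% of the optimum. They prove that it is optimal for two tasks and within a factor of two when no search can succeed. Their guarantee for the full model requires a condition that must be checked instance by instance. They leave open whether an unconditional constant factor exists (their Section 7) and whether the factor of two is tight under any tie rule (their Appendix A.5).

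We first show that PCP has no unconditional guarantee, even for three tasks. In our example, each agent would ask immediately if it were alone. In pairs, $A$ should ask before $B$, $B$ before $C$, and $C$ before $A$. Every question is therefore premature in one of the pair problems, and PCP submits none until a slow search succeeds. If the human is available with probability $a$ per period, PCP costs $\Omega(a^{-1/2})$ times the optimum as $a\to0$.

We then consider the extension of PCP that uses all subproblems of at most $k$ tasks. It is optimal for $k$ tasks. For each $k\ge3$, we construct $k+1$ tasks on which its ratio is $\Omega(a^{-1})$. The only order whose ratio is bounded at every portfolio size is $k=1$, which does not price attention at all. A separate construction shows that PCP loses a factor $\Omega(\sqrt n)$ on $n$ tasks even if the human is always available and questions are free.

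Finally, we study portfolios in which no search can succeed. We improve the factor of two to $1+1/\sqrt2<1.708$. We also show that the golden ratio $\varphi\approx1.618$ is exact for $a=1$, and exact up to an additive term for every $a$. Breaking ties toward service, as WLW recommend, does not improve this constant.

Section 2 discusses related work, and Section 3 recalls the model. Sections 4 and 5 treat portfolios with and without useful search, and Section 6 concludes. Appendix A states three supporting lemmas, and Appendix B contains the proofs.

## 2 Literature Review

Our results relate to three lines of work.

### 2.1 Clarification under shared attention

The model, PCP, and the closest results are due to WLW. They obtain the lower bound $\varphi$ for $a=1$ under a tie rule that postpones questions. Their recommended tie rule is optimal on those instances, so that bound does not apply to the policy they propose. We extend their construction to every tie rule and availability and prove matching upper bounds. Our upper bounds use their description of PCP's service decisions, and Proposition 1 uses their Bellman-residual argument. Their Example 1 shows that a third task can reverse the priority of two others. Our three-task example has a cycle among the two-task priorities themselves.

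### 2.2 Low-order approximations of joint values

Local value decompositions are common in multiagent planning (Guestrin et al., 2002; Böhmer et al., 2020). The hierarchy we study truncates the Möbius expansion of a set function, as in the theory of $k$-additive functions (Grabisch, 1997). Teo (2026) finds experimentally that a second-order truncation can select worse multi-robot plans than a first-order one. Downie et al. (2023) and Qi et al. (2026) prove limits on static subset selection from low-order values, with losses that grow with the size of the selected set. DeWeese and Qu (2024) observe that patching together locally optimal policies can trap agents in a grid world. Our main lower bound differs in that the loss is unbounded at every order $k\ge2$ with only one task more than the approximation handles exactly.

### 2.3 Scheduling with due dates

Without search, a task completes at the later of its answer time and the end of its independent work. The objective is then a stochastic version of modified weighted tardiness (Kolliopoulos and Steiner, 2007). We combine two standard devices, decomposition by weight level and decomposition into busy periods, to reduce the analysis of PCP to a deterministic inequality.

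## 3 Model

### 3.1 Tasks, timing, and costs

We use WLW's model. A portfolio is a set $N$ of $n$ tasks, each with its own agent. Task $i$ is complete once its agent has done $b_i\ge0$ units of independent work and its missing requirement is resolved. The requirement is recoverable from the records with probability $p_i\in[0,1)$, independently across tasks. If it is recoverable, each search finds it independently with probability $\alpha_i\in(0,1]$. Let $q_i(f)$ be the probability that a search succeeds after $f$ failures.

In each period, the controller first submits questions. It then learns whether the human is available, which happens independently with probability $a\in(0,1]$. An available human can answer one pending question, including one just submitted. Each agent searches, does one unit of work, or waits. An answer or a successful search resolves the requirement at the end of the period. An agent may keep searching while its question is pending.

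Task $i$ costs $w_i>0$ in each period that it starts incomplete. A search costs $c_i>0$, a submission costs $\kappa_i\ge0$, and an answer costs $\eta\ge0$. The state $s$ records each task's remaining work $x_i$, its number of failures, and whether it is unsubmitted, pending, or resolved. Let $V^*(s)$ be the optimal expected total cost.

### 3.2 Period plans

A *plan* $d$ specifies the submissions of one period and the actions under each availability outcome. It has expected cost $g_d(s)$ and transition law $P_d$. Define
$$B_{\max}=\sum_iw_ib_i+\frac na\sum_iw_i+\sum_i\kappa_i+n\eta .$$
The set $\mathcal D_+(s)$ consists of the plans with the following properties.

- At most one question is submitted, and it is served if the human is available.
- Task $i$ searches only if it is not being served and its failure count $f$ satisfies $q_i(f)B_{\max}>c_i$.
- An agent with work left works unless it searches.
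- The state changes with positive probability.

We use three facts from WLW.

**(F1)** We have $V^*\le B_{\max}$, some optimal stationary policy uses only plans in $\mathcal D_+$, and at unfinished states
$$V^*(s)=\min_{d:\,P_d(s,s)<1}\frac{g_d(s)+\sum_{s'\ne s}P_d(s,s')V^*(s')}{1-P_d(s,s)}\tag{1}$$
(their Propositions A.1 and A.2).

**(F2)** Every policy that uses only plans in $\mathcal D_+$ finishes in finite expected time (their Lemma A.1).

**(F3)** The optimal cost of a portfolio is at least the sum of the optimal costs of its tasks taken alone (their Lemma B.4).

### 3.3 Coordination policies of order $k$

For $S\subseteq N$, let $V_S(s)$ be the optimal cost when only the tasks in $S$ share the human, with $V_\emptyset=0$. Define
$$\Delta_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}V_T,\qquad H_k=\sum_{|S|\le k}\Delta_S .$$
Thus $\Delta_{ij}=V_{ij}-V_i-V_j\ge0$ is WLW's *pairwise price*. The *greedy policy* for a function $H$ selects an exact minimizer of
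$$g_d(s)+P_dH(s)\qquad\text{over }d\in\mathcal D_+(s).\tag{2}$$
The *order-$k$ policy* is greedy for $H_k$, and $J^{(k)}$ denotes its expected cost. Order one is WLW's singleton policy, and order two is PCP. If $n\le k$, Möbius inversion gives $H_k=V^*$, so the order-$k$ policy is optimal.

## 4 Can pricing attention prevent agents from asking?

### 4.1 One additional task can make the loss unbounded

Exactness for $k$ tasks suggests that the order-$k$ policy should remain reasonable for $k+1$ tasks. Our main result shows that no bound of this kind holds.

**Theorem 1 (Unbounded loss with $k+1$ tasks).** *For each $k\ge2$, there is a constant $C_k>0$ with the following property. For every sufficiently small $a$, there is a portfolio of $k+1$ initially unsubmitted tasks, with no independent work and $\eta=0$, such that under every tie rule*
$$\frac{J^{(k)}}{V^*}\ge\begin{cases}C_2\,a^{-1/2},&k=2,\\ C_k\,a^{-1},&k\ge3.\end{cases}$$
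*For each fixed $\lambda>0$, the statement for $k=2$ also holds for the greedy policy for $\sum_iV_i+\lambda\sum_{i<j}\Delta_{ij}$, with a constant depending on $\lambda$.*

Theorem 1 rules out every guarantee for PCP that depends only on the number of tasks, beyond the two-task case. Its last sentence shows that scaling down the prices does not help. Appendices B.3 and B.4 give the proof. The case $k=2$ uses the following portfolio.

**Example 1 (Cyclic priorities).** Let $0<a\le\varepsilon$ be small. Three tasks have $b_i=0$, $\kappa_i=3$, and $p_i$ close to one, and $\eta=0$. Their other parameters are $w_i=aW_i$, $\alpha_i=ar_i$, and $c_i=ar_i\chi_i+a^2$, with the following values.

| Task | $W_i$ | $r_i$ | $\chi_i$ |
|---|---|---|---|
| $A$ | $(1+4\varepsilon)(1+12\varepsilon+\varepsilon^2)$ | $4\varepsilon$ | $0$ |
| $B$ | $(1+\varepsilon)(1+3\varepsilon)$ | $\varepsilon$ | $0$ |
| $C$ | $1+2\varepsilon$ | $\varepsilon$ | $3$ |

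Up to an error $O(a)$, the pairwise prices are as follows.

| Pair $(i,j)$ | Neither pending, or only $i$ | Only $j$ pending | Both pending |
|---|---|---|---|
| $(A,B)$ | $\dfrac1{1+5\varepsilon}$ | $\dfrac{1+\varepsilon^2}{1+5\varepsilon}$ | $\dfrac{1+3\varepsilon}{1+5\varepsilon}$ |
| $(B,C)$ | $1-\varepsilon$ | $\dfrac1{1+\varepsilon}$ | $\dfrac{1+2\varepsilon}{1+\varepsilon}$ |
| $(C,A)$ | $\dfrac{1+\varepsilon^2}{1+4\varepsilon}$ | $\dfrac{1+\varepsilon-2\varepsilon^2}{1+5\varepsilon}$ | $\dfrac{1+2\varepsilon}{1+4\varepsilon}$ |

In each row, $i$ should ask first, and letting $j$ ask first raises the price by about $\varepsilon^2$. The cycle arises because $C$ searches only while it can still avoid its submission fee, whereas $A$ and $B$ always search. How $C$ compares with a partner then depends on that partner's search speed.

Every submission raises one price by about $\varepsilon^2$, while postponing for a period costs about $3a$. When $a$ is much smaller than $\varepsilon^2$, PCP postpones and searches instead. A failed search leaves the comparison almost unchanged, so PCP postpones again. Its cost is at least of order $1/\varepsilon$. Asking the three questions in any order costs only $15+O(\varepsilon)$.

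The construction for $k\ge3$ uses one urgent task and $k$ identical tasks. The urgent task asks at once in small groups and searches first in larger ones. We place this switch so that $H_k$ underestimates the initial value. Any action by the urgent task removes the underestimate and therefore looks costly. A question from any other task looks premature.

### 4.2 The policy that ignores congestion

The prices themselves cause this failure, as the next result shows.

**Proposition 1 (Singleton guarantee).** *For every portfolio of $n$ tasks and every tie rule, $J^{(1)}\le nV^*$.*

On three tasks, adding the pairwise prices thus changes the worst-case ratio from at most three to infinity. WLW's experiments show that the same change lowers the average cost on their benchmark. Appendix B.5 gives the proof.

### 4.3 An always-available human

Theorem 1 relies on rare availability and submission fees. Removing both still does not give PCP a constant guarantee.

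**Proposition 2 (Overpriced attention).** *For every integer $m\ge6$, there is a portfolio of $m^2+m$ tasks with $a=1$, unit weights, no independent work, and $\kappa_i=\eta=0$, such that $J^{(2)}\ge\frac{m-1}{90}V^*$ under every tie rule.*

In this portfolio, most tasks will soon resolve themselves in parallel. The pairwise prices nevertheless charge a separate delay for each of them. PCP overestimates the value of freeing the human and pays for expensive searches. The proof is also in Appendix B.5.

## 5 How good is PCP when no search can succeed?

We now turn to WLW's *human-resolution regime*, in which no remaining search can succeed. Let $\varphi=(1+\sqrt5)/2$, and let $w_{\mathcal A}$ be the total weight of the unresolved tasks.

**Theorem 2 (Human-resolution guarantees).** *In the human-resolution regime, the following statements hold under every tie rule.*

*(i) For every $a\in(0,1]$,*
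$$J^{(2)}\le\min\Bigl\{\Bigl(1+\frac1{\sqrt2}\Bigr)V^*,\ \ \varphi V^*+\frac{10\,w_{\mathcal A}}a\Bigr\}.$$

*(ii) If $a=1$, then $J^{(2)}\le\varphi V^*$.*

*(iii) For every $a\in(0,1]$, there is a sequence of portfolios with $J^{(2)}/V^*\to\varphi$ and $w_{\mathcal A}/(aV^*)\to0$.*

Part (i) shows that the factor of two is not tight for any tie rule. Parts (ii) and (iii) determine the worst-case ratio for $a=1$. For general $a$, the quantity $w_{\mathcal A}/a$ is the cost of making each task wait once for the human. It is negligible in large portfolios. For example, $n$ unresolved tasks of equal weight have $V^*\ge(n+1)w_{\mathcal A}/(2a)$.

The lower bound adds tasks of negligible weight, with no work, to WLW's homogeneous example. PCP strictly prefers to answer these minor tasks until the important tasks have almost finished their work. It keeps the human busy and still postpones the questions that matter. Appendix B.7 proves the theorem.

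## 6 Conclusion

We draw three conclusions. First, PCP's optimality for two tasks does not extend to any bounded ratio for three, and the same break occurs at every higher order. Second, requiring each plan to make some progress does not prevent long delays, because a search with almost no chance of success meets that requirement. Third, when no search can succeed, PCP is better than its known guarantee, but no tie rule brings its worst case below the golden ratio.

Our examples use extreme parameters and are consistent with PCP's strong numerical performance. They concern the greedy policies in (2) and do not exclude constant guarantees for other policies. We have not shown that the rates in Theorem 1 and Proposition 2 are the worst possible. In the human-resolution regime with $a<1$, the best purely multiplicative constant lies between $\varphi$ and $1+1/\sqrt2$, and we leave its exact value open.

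## References

Böhmer W, Kurin V, Whiteson S (2020) Deep coordination graphs. *Proceedings of ICML*, 980–991.

DeWeese A, Qu G (2024) Locally interdependent multi-agent MDP: Theoretical framework for decentralized agents with dynamic dependencies. arXiv:2406.06823.

Downie A, Gharesifard B, Smith SL (2023) Submodular maximization with limited function access. *IEEE Transactions on Automatic Control* 68(9):5522–5535.

Grabisch M (1997) $k$-order additive discrete fuzzy measures and their representation. *Fuzzy Sets and Systems* 92(2):167–189.

Guestrin C, Koller D, Parr R (2002) Multiagent planning with factored MDPs. *Advances in Neural Information Processing Systems* 14.

Kolliopoulos SG, Steiner G (2007) Approximation algorithms for scheduling problems with a modified total weighted tardiness objective. *Operations Research Letters* 35.

Qi G, He Z, Zhang H, Xu B (2026) Surface, pairwise, or joint: When to escalate context selection under reducible uncertainty. arXiv:2612.41020.

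Teo W (2026) Pairwise approximation can select the wrong multi-robot plan. arXiv:2609.29929.

Wang H, Liu S, Wang Z (2026) When should AI agents ask? Clarification requests under limited human attention. arXiv:2610.41129.

## Appendix A Additional Results

### A.1 Values when the human is rarely available

Fix $n\ge3$ and $L\ge1$, and let $0<a\le\varepsilon$. A *scaled portfolio* has no independent work, $\eta=0$, fees $\kappa_i\le L$, and weights $w_i=aW_i$ with $1\le W_i\le L$. Its tasks are of two kinds.

- A *steady* task has $p_i=p$, $\alpha_i=ar_i$, and $c_i=ar_i\chi_i+a^2$, where $\varepsilon\le r_i\le4\varepsilon$ and $0\le\chi_i\le3$.
- At most one task $h$ is a *one-shot* task, with $p_h=1/2$, $\alpha_h=1$, and $c_h=\gamma\in(0,L]$.

The *ideal* portfolio sets $p=1$. We use it only for computation, and Lemma 2 returns to $p<1$. Its state records which tasks are unresolved, which are pending, and whether $h$ has failed its search.

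Write $s^i$ for the state after $i$ submits, $s-i$ for the state after $i$ is resolved, and $s^\circ$ for the state after the search of $h$ fails. Let $W(s)$ be the sum of $W_i$ over unresolved tasks. Set $v=0$ when all tasks are resolved. Otherwise, let $v(s)$ be the smallest of the following terms:
$$\kappa_i+v(s^i)\qquad\text{for $i$ unsubmitted},\tag{3}$$
$$\gamma+\tfrac12v(s-h)+\tfrac12v(s^\circ)\qquad\text{if $h$ is unresolved and has not searched},\tag{4}$$
$$\frac{W(s)+v(s-i)+\sum_{j\in Q}r_j\bigl(\chi_j+v(s-j)\bigr)}{1+\sum_{j\in Q}r_j}\qquad\text{for $i$ pending}.\tag{5}$$
In (5), $Q$ ranges over the sets of unresolved steady tasks and may contain $i$. This term describes waiting for the human to answer $i$ while the tasks in $Q$ search. Let $v^0$ solve the same recursion with every $r_j$ replaced by zero.

For scaled portfolios, $\varepsilon$ is always taken sufficiently small. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$, $L$, and the coefficients $\lambda_S$ below.

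**Lemma 1 (Limiting recursion).** *At every state of the ideal portfolio, $v=O(1)$, $v=v^0+O(\varepsilon)$, and $V^*=v+O(a)$.*

A subportfolio $S$ corresponds to the state in which the other tasks are resolved. Hence Lemma 1 also gives $V_S=v_S+O(a)$, where $v_S$ is the value of $v$ at that state.

### A.2 A criterion for postponing every question

Let $H=\sum_S\lambda_SV_S$ have fixed coefficients, as $H_k$ does, and put $\hat v=\sum_S\lambda_Sv_S$. Let $s_0$ be the initial state, in which no task has submitted or searched.

**Lemma 2 (Postponement).** *There is a constant $K\ge1$ with the following property. Suppose that*
$$\kappa_i+\hat v(s_0^i)\ge\hat v(s_0)+Ka\qquad\text{for every task }i.\tag{6}$$
*If there is a one-shot task, suppose also that*
$$\kappa+\gamma+\tfrac12\hat v(s-h)+\tfrac12\hat v(s^\circ)\ge\hat v(s_0)+\tfrac15\tag{7}$$
*for $(\kappa,s)=(0,s_0)$ and for every $(\kappa,s)=(\kappa_i,s_0^i)$. Then, for all $p<1$ sufficiently close to one, the greedy policy for $H$ costs $\Omega(1/\varepsilon)$ times the optimum under every tie rule.*

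### A.3 An inequality for one busy period

For a multiset $M$ of positive integers, let $\operatorname{opt}(M)$ be the minimum of $\sum_{\ell\in M}\max\{\ell,t_\ell\}$ over assignments of its elements to distinct positive integers $t_\ell$. An exchange argument gives $\operatorname{opt}(M)=\sum_j\max\{\ell_{(j)},j\}$, where $\ell_{(1)}\le\ell_{(2)}\le\cdots$ are the sorted elements. Restricting an assignment to the parts of a partition gives
$$\operatorname{opt}(M_1\sqcup M_2)\ge\operatorname{opt}(M_1)+\operatorname{opt}(M_2).\tag{8}$$

**Lemma 3 (One busy period).** *Let $\sigma\ge0$ be an integer, and let $M$ consist of $r$ integers, each at least $\sigma+1$. Assign them to $\sigma+1,\dots,\sigma+r$ in any order. Let $D=\sum_\ell\max\{\ell,t_\ell\}$ and $E=\sum_\ell(\ell-t_\ell)^+$. Then*
$$D\le\Bigl(1+\frac1{\sqrt2}\Bigr)\operatorname{opt}(M)\qquad\text{and}\qquad D\le\varphi\operatorname{opt}(M)+E .$$
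*If $\ell-t_\ell\le1$ for every element, then $D\le\varphi\operatorname{opt}(M)$.*

## Appendix B Proofs

### B.1 Proof of Lemma 1

Every change of state is a submission, a resolution, or the failure of $h$. We may therefore use induction over the states, successors first. The first two claims follow directly from (3)–(5).

The ideal portfolio has finitely many states, no cycles other than self-loops, and a positive cost per period. These are the properties from which (1) is derived, so (1) applies. Submitting and serving every question gives $V^*=O(1)$.

We have $V^*(s)\le\kappa_i+V^*(s^i)$, with equality if an optimal plan submits $i$. This accounts for (3). It remains to evaluate the ratio in (1) for plans with no submission. We may ignore searches by a task being served and repeated searches by $h$, since they only add cost. By induction, replacing $V^*$ with $v$ at the successors changes the ratio by $O(a)$.

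If $h$ searches when the human is unavailable, then with probability $1-O(a)$ that search is the only cause of a change of state. The ratio equals (4) up to $O(a)$.

Suppose instead that $h$ does not search in that outcome, and let $Q$ be the set of steady tasks that do. If the available outcome has neither a service nor a search by $h$, the state changes with probability $O(a\varepsilon)$. The period costs at least $a$, so the ratio is $\Omega(1/\varepsilon)$ and the plan is not optimal.

Otherwise, the state changes with probability $a(1+\sum_{j\in Q}r_j)+O(a^2)$. Expanding the numerator to the same order shows that the ratio is, up to $O(a)$, expression (5) with $v(s-i)$ replaced by a quantity $Y$. There are three cases.

- If the available outcome serves $i$ and $h$ does not search, then $Y=v(s-i)$. This gives (5).
- If it serves $i$ and $h$ searches, then $Y$ is term (4) at $s-i$. Hence $Y\ge v(s-i)$.
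- If $h$ searches and no one is served, then $Y$ is term (4) at $s$. The ratio is at least $(1+Y)/(1+O(\varepsilon))-O(a)\ge Y$.

Thus the optimal ratio is at least $v(s)-O(a)$. Each of (3)–(5) is attained up to $O(a)$, which gives the reverse inequality. ∎

### B.2 Proof of Lemma 2

*Step 1: the ideal decision.* Call a plan at $s_0$ *passive* if it submits no question and never searches $h$. For $d\in\mathcal D_+(s_0)$, let
$$e_d=g_d(s_0)+P_dH(s_0)-H(s_0)-aW(s_0).$$
A passive plan has search costs $O(a\varepsilon)$ and resolves a task with probability $O(a\varepsilon)$. Hence $|e_d|=O(a\varepsilon)$. Since $H=\hat v+O(a)$, the other plans satisfy the following bounds.

- If $h$ searches when the human is unavailable, (7) gives $e_d\ge1/5-O(a)$.
- Otherwise, if a question is submitted, (6) gives $e_d\ge Ka-O(a)$.
- Otherwise, $h$ searches only when the human is available, and (7) gives $e_d\ge a/5-O(a\varepsilon)$.

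For large $K$ and small $\varepsilon$, every passive plan is strictly better than every other plan.

*Step 2: returning to $p<1$.* Fix $a$ and $\varepsilon$, and let $T=\lfloor1/(8na\varepsilon)\rfloor$. Consider the finitely many states with at most $T$ failures per task. As $p\to1$, the posterior probability $\beta$ that all unresolved steady tasks are recoverable tends to one, and $q_i(f)\to ar_i$ for each steady task.

Each $V_S$ also tends to its ideal value. Conditioning on recoverability shows that $V_S$ is at least $\beta$ times the ideal value. For the other direction, follow an ideal optimal policy for $T'$ periods, and then submit and serve all remaining questions, at expected cost at most $B_{\max}$. Letting $p\to1$ and then $T'\to\infty$ gives the ideal value.

Moreover, $B_{\max}\ge n^2\ge9$ and $c_i\le4ar_i$ for steady tasks. For $p$ close to one, their searches are therefore admissible at all these states, so $\mathcal D_+$ contains a passive plan. The strict comparisons of Step 1 persist. The policy chooses passive plans throughout the first $T$ periods unless a search succeeds.

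*Step 3: the cost.* A passive plan resolves some task with probability at most $4na\varepsilon$. With probability at least $1/2$, no task is resolved during the first $T$ periods. The expected cost is at least $naT/2\ge1/(32\varepsilon)$, whereas $V^*\le B_{\max}=O(1)$. ∎

### B.3 Verification of Example 1 and proof of Theorem 1 for $k=2$

*Single tasks.* By (5), a pending task has value $P_i=\min\{W_i,\ (W_i+r_i\chi_i)/(1+r_i)\}$. Thus
$$P_A=1+12\varepsilon+\varepsilon^2,\qquad P_B=1+3\varepsilon,\qquad P_C=1+2\varepsilon .$$
Tasks $A$ and $B$ search while pending, and $C$ does not. By (3), an unsubmitted task has value $3+P_i$.

*Search decisions in a pair.* Suppose that $i$ is pending and is to be served, and let $j$ be the other task. Write $v_i$ and $v_j$ for their single-task values in their current states. Term (5) is a weighted average, and it equals $1+v_i+v_j+O(\varepsilon)$ for every $Q$. Adding task $l$ to $Q$ adds the value $\chi_l+v_i+v_j-v_l$ to this average. The decision therefore depends on comparing $\chi_l$ with $1+v_l+O(\varepsilon)$. The latter is $2+O(\varepsilon)$ if $l$ is pending and $5+O(\varepsilon)$ if it is unsubmitted. Hence $A$ and $B$ always belong to the optimal $Q$, and $C$ belongs exactly when it is unsubmitted.

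*Prices.* Subtract $v_i+v_j$ from (5), and use $W_i+\mathbf 1\{i\in Q\}r_i(\chi_i-P_i)=P_i$. The result is
$$\frac{W_j+\mathbf 1\{j\in Q\}\,r_j(\chi_j-v_j)}{1+\sum_{l\in Q}r_l}.\tag{9}$$
If $j$ is pending, the numerator is $P_j$. If $j$ is unsubmitted, it is $1+\varepsilon^2$ for $A$, $1$ for $B$, and $(1+2\varepsilon)(1-\varepsilon)$ for $C$.

When both tasks are pending, minimizing (9) over the served task gives the last column of the price table. When exactly one is pending, (9) gives the other two columns. In that case, the alternative (3) of submitting the second question gives the last column, which is larger. When neither is pending, (3) gives the smaller of the two prices with one task pending.

In the three rows, the price with only $j$ pending exceeds the price with only $i$ pending by
$$\frac{\varepsilon^2}{1+5\varepsilon},\qquad\frac{\varepsilon^2}{1+\varepsilon},\qquad\frac{\varepsilon^2(1-13\varepsilon)}{(1+4\varepsilon)(1+5\varepsilon)}.$$
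Each difference is at least $\varepsilon^2/2$ for $\varepsilon\le1/50$. This verifies the table.

*Conclusion.* Take $H=\sum_iV_i+\lambda\sum_{i<j}\Delta_{ij}$. A submission at $s_0$ pays $3$ and lowers one single-task value by $3$. It raises one price by at least $\varepsilon^2/2$ and leaves the others unchanged. Hence (6) holds for $\varepsilon=(2Ka/\lambda)^{1/2}$. For small $a$, this $\varepsilon$ is small and at least $a$. Lemma 2 gives the ratio $\Omega(a^{-1/2})$, and $\lambda=1$ is PCP. ∎

### B.4 Proof of Theorem 1 for $k\ge3$

Let $\theta=1/2$ if $k$ is odd and $\theta=3/2$ if $k$ is even. The portfolio has $k$ steady tasks with $W_i=\kappa_i=1$, $r_i=\varepsilon$, and $\chi_i=0$. It also has a one-shot task with
$$W_h=2,\qquad\kappa_h=k,\qquad\gamma=(k+2+\theta)/2 .$$
At a state with $m$ unresolved steady tasks, of which $j$ are pending, call $v+j$ the *adjusted value*. It includes the fees already paid for those tasks. By (3), it is nondecreasing in $j$.

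*Step 1: values without steady search.* Let $F^0(m)=m+m(m+1)/2$. We claim that $v^0+j=F^0(m)+A_m$, where
$$A_m=\begin{cases}0,&h\text{ resolved},\\ m+2,&h\text{ pending},\\ k+m+2,&h\text{ unsubmitted and failed},\\ \min\{k+m+2,\ \gamma+(k+m+2)/2\},&h\text{ unsubmitted and unsearched}.\end{cases}\tag{10}$$
Substituting in the recursion verifies this claim once two kinds of terms are excluded. First, serving a steady task while $h$ is unresolved gives $F^0(m)+2+A_{m-1}\ge F^0(m)+A_m+1$. Second, searching $h$ while it is pending exceeds the claimed value by $\gamma-(m+2)/2\ge\theta/2$. Both gaps are bounded away from zero. For small $\varepsilon$, these terms can therefore be deleted from the recursion for $v$ as well.

Let $F(m,j)$ and $F^+(m,j)$ be the adjusted values with $h$ resolved and with $h$ pending, respectively. After the deletions, $F^+$ does not depend on whether $h$ has searched. By monotonicity in $j$, the adjusted value with $h$ unsubmitted and failed is $k+F^+(m,j)$. For the same reason, with $h$ unsubmitted and unsearched it is
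$$X(m,j)=\min\Bigl\{k+F^+(m,j),\ \gamma+\tfrac12\bigl(F(m,j)+k+F^+(m,j)\bigr)\Bigr\}.\tag{11}$$
The second branch minus the first equals $(\theta-m)/2+O(\varepsilon)$. Thus the first branch is the smaller one exactly when $m<\theta$.

*Step 2: the cost of an early question.* Let $m\ge1$. If $h$ is resolved and no task is pending, only terms (3) are present. By symmetry, $F(m,1)=F(m,0)$.

If $h$ is pending, then $F^+(m,j)=\min_{j'\ge j}\Phi(m,j')$, where $\Phi$ is the best adjusted term (5) that serves $h$. By (10), resolving a steady task lowers $v^0$ by at least one, so all steady tasks search in this term. Substituting (10) in the terms multiplied by $\varepsilon$ gives
$$\Phi(m,j)=\frac{m+2+F(m,j)+\varepsilon j+\varepsilon m\,(F^0(m-1)+m+1)}{1+m\varepsilon}+O(\varepsilon^2).$$
Hence $\Phi(m,j)-\Phi(m,0)\ge\varepsilon j-O(\varepsilon^2)$, and the difference is $\varepsilon+O(\varepsilon^2)$ for $j=1$. It follows that $F^+(m,1)-F^+(m,0)=\varepsilon+O(\varepsilon^2)$. By (11),
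$$X(m,1)-X(m,0)=\frac\varepsilon2\bigl(1+\mathbf 1\{m<\theta\}\bigr)+O(\varepsilon^2).\tag{12}$$

*Step 3: actions of the one-shot task.* For a set function $f$, let $\mathcal Mf=\sum_{S\subseteq N}(-1)^{|N\setminus S|}f(S)$. Since $n=k+1$, the approximation corresponding to $H_k$ is
$$\hat v(s)=v(s)-\mathcal M\bigl(S\mapsto v_S(s)\bigr).$$
The operator $\mathcal M$ vanishes on polynomials of degree at most $k$ in the indicators $\mathbf 1\{i\in S\}$.

If $h$ is resolved, pending, or failed at $s$, then (10) shows that $v^0_S(s)$ is such a polynomial, of degree at most two. At these states, $\hat v(s)=v(s)+O(\varepsilon)$.

At $s_0$, the function $v_S^0$ is a quadratic polynomial minus $\frac12\mathbf 1\{h\in S\}(\theta-m)^+$, where $m=|S\setminus\{h\}|$. Therefore
$$v(s_0)-\hat v(s_0)=-\frac12\sum_{m=0}^k(-1)^{k-m}\binom km(\theta-m)^++O(\varepsilon).$$
The leading term is $1/4$ for odd $k$ and $(k-3)/4\ge1/4$ for even $k$. Since $v$ is at most each of its terms (3) and (4), we obtain (7) for small $\varepsilon$. We also obtain $\kappa_h+\hat v(s_0^h)\ge\hat v(s_0)+1/5$.

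*Step 4: questions of steady tasks.* For a steady task $i$, define
$$R(S)=\mathbf 1\{i\in S\}+v_S(s_0^i)-v_S(s_0).$$
By $F(m,1)=F(m,0)$ and (12),
$$R(S)=\frac\varepsilon2\mathbf 1\{h,i\in S\}+\frac\varepsilon2\mathbf 1\{k\text{ even},\ S=\{h,i\}\}+O(\varepsilon^2).$$
The operator $\mathcal M$ removes the first term. For even $k$, it gives the second term the sign $(-1)^{k-1}=-1$. Thus
$$\kappa_i+\hat v(s_0^i)-\hat v(s_0)=R(N)-\mathcal MR\ge\frac\varepsilon2-O(\varepsilon^2)\ge\frac\varepsilon3 .$$
Taking $\varepsilon=3Ka$ establishes (6) for every task when $a$ is small. Lemma 2 gives the ratio $\Omega(a^{-1})$. ∎

### B.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* At an unfinished state, let $\omega$ be the total weight of the incomplete tasks, and let $i$ be the heaviest of them. Let $i$ follow an optimal single-task plan from (F1). Let every other agent work if it can and wait otherwise. This plan belongs to $\mathcal D_+$. Work cannot increase a single-task value, so the plan satisfies
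$$g_d+P_dH_1-H_1\le\omega-w_i\le(1-1/n)\omega .$$
The greedy plan satisfies the same bound. Since $g_d\ge\omega$, it has $g_d/n\le H_1-P_dH_1$. Summing along the trajectory and using $H_1\ge0$ gives $J^{(1)}\le nH_1$. Finally, $H_1\le V^*$ by (F3). ∎

*Proof of Proposition 2.* Take $m^2$ *easy* tasks with $p_i=1-m^{-2}$, $\alpha_i=1/2$, and $c_i=1$. Take $m$ *hard* tasks with $p_i=1/2$, $\alpha_i=1$, and $c_i=m^2/10>3$.

Every unresolved task has value $1$, and every pair has value at most $3$. A hard task is therefore never searched in these subproblems, and its failure changes none of their values. An unresolved pair of one easy and one hard task pays $2$ in its first period and remains unfinished with probability at least $1/2$. Its price is at least $1/2$.

Consider a first-period plan that neither serves nor searches some hard task. At least $m^2-1$ easy tasks are unserved, and each remains unresolved with probability at least $1/2$. Adding the hard task's search is admissible, because $B_{\max}=n^2$. It changes the objective (2) by at most
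$$\frac{m^2}{10}-\frac12\Bigl(1+\frac{m^2-1}4\Bigr)<0 .$$
PCP thus searches at least $m-1$ hard tasks, and $J^{(2)}\ge(m-1)m^2/10$.

For comparison, serve the hard tasks first, let the easy tasks search for up to $m^2$ periods, and then serve those that remain. An easy task searches for at most $3$ periods in expectation, at cost $2$ per period. It remains with probability at most $2/m^2$ and then waits at most $m^2$ periods. Hence $V^*\le m(m+1)/2+8m^2\le9m^2$. ∎

### B.6 Proof of Lemma 3

Write $D=T+E$ with $T=r\sigma+r(r+1)/2$. Write $\operatorname{opt}(M)=B+X$, where
$$B=\sum_{j=1}^r\max\{\sigma+1,j\},\qquad X=\sum_{j=1}^r\bigl(\ell_{(j)}-\max\{\sigma+1,j\}\bigr)^+ .$$
Let $t_j\ge\sigma+1$ be the period assigned to $\ell_{(j)}$. Then
$$E\le X+\sum_j(j-t_j)^+ .\tag{13}$$
If $\sigma\ge r$, the last sum vanishes and $T\le\frac32r(\sigma+1)=\frac32B$. All three claims follow.

Let $\sigma<r$, so that $B=(r^2+\sigma^2+r+\sigma)/2$. With $z=r-\varphi\sigma$, the identity $\varphi-1=1/\varphi$ gives
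$$\varphi B-T=\frac{z^2+r}{2\varphi}+\frac{\varphi\sigma}2\ge0 .\tag{14}$$
This proves the second claim.

If exactly $\nu$ terms of the sum in (13) are positive, their indices $j$ total at most $\nu r-\nu(\nu-1)/2$, and their periods total at least $\nu\sigma+\nu(\nu+1)/2$. The sum is therefore at most $\nu(r-\sigma-\nu)\le(r-\sigma)^2/4$. Hence
$$D\le\frac{3r^2+2r\sigma+\sigma^2}4+\frac r2+X .$$
The inequality $3r^2+2r\sigma+\sigma^2\le(2+\sqrt2)(r^2+\sigma^2)$ proves the first claim.

For the last claim, the indices $j\le\sigma+1$ contribute at most $X$ to $E$, and each other index contributes at most one. Thus $E\le X+r-\sigma-1$. By (14),
$$\varphi B-T-(r-\sigma-1)=\frac{z^2-\sqrt5\,z+2\varphi}{2\varphi}+\frac{(3-\varphi)\sigma}2>0,$$
because the quadratic has discriminant $5-8\varphi<0$. Hence $D\le\varphi B+X$. ∎

### B.7 Proof of Theorem 2

Number the periods from $t=1$. For an unresolved task with initial work $x_j$, let $\ell_j=\max\{x_j,1\}$. In period $t$, its *lead* is $y_j=(\ell_j-t)^+$, and it is *due* if $y_j=0$. A policy *offers* period $t$ to task $j$ if its plan serves $j$ in the available outcome.

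Let $\bar a=1-a$, with $0^0=1$, and let $G$ be geometric on $\{1,2,\dots\}$ with success probability $a$. For unresolved tasks, define
$$Z_j=w_j\bar a^{(y_j-G)^+},\qquad\Gamma_j=w_j\bar a^{y_j}+\sum_{l\ne j}\mathbb E\min\{Z_j,Z_l\},$$
where the sum runs over unresolved tasks. WLW's Lemma A.2, together with their Lemma A.3 and its proof, gives two properties under every tie rule.

**(P1)** If PCP offers a period to $j$, then $j$ maximizes $\Gamma_j$.

**(P2)** If an unresolved task $i$ is due, PCP offers the period to a task of weight at least $w_i$.

*Step 1: coupling the policies.* Compare PCP with an optimal policy from (F1). Neither searches, and both finish almost surely by (F2). Let $C_0\ge0$ be the sum of the unpaid fees and the delay costs of the initially resolved tasks. It is the same for both policies. An offer succeeds with probability $a$, independently of the past. The expected cost of either policy is therefore
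$$C_0+a\,\mathbb E\sum_jw_j\sum_{t\text{ offered to }j}\max\{\ell_j,t\}.\tag{15}$$

Give each task its own sequence of independent coins with success probability $a$. In a period offered to $j$, determine availability by the next coin of $j$. Use a separate sequence in periods with no offer. This leaves the law of each policy unchanged. Under both policies, the number of offers to $j$ is now the index $N_j$ of its first successful coin.

For $\tau>0$, call a task *heavy* if $w_j\ge\tau$. Let $M_\tau$ contain $N_j$ copies of $\ell_j$ for each initially unresolved heavy task. Let $D_\tau$ be the sum of $\max\{\ell_j,t\}$ over PCP's offers to heavy tasks. Offers occupy distinct periods, so (15) gives
$$J^{(2)}=C_0+a\,\mathbb E\int_0^\infty D_\tau\,d\tau,\qquad V^*\ge C_0+a\,\mathbb E\int_0^\infty\operatorname{opt}(M_\tau)\,d\tau.\tag{16}$$

*Step 2: busy periods.* Fix $\tau$ and a sample path of PCP. Call a period *busy* if it starts with an unresolved heavy task that is due. By (P2), every busy period is offered to a heavy task.

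Consider a maximal run $\sigma+1,\dots,\sigma+r$ of busy periods. Every task that receives an offer in this run has $\ell_j\ge\sigma+1$. Indeed, either $\sigma=0$, or the task was unresolved in period $\sigma$, which is not busy. Lemma 3 therefore applies to the run.

An offer to a heavy task $j$ in any other period contributes $\ell_j=\operatorname{opt}(\{\ell_j\})$. The runs and these single offers partition $M_\tau$. By (8), $D_\tau\le(1+1/\sqrt2)\operatorname{opt}(M_\tau)$, and (16) gives the first bound in part (i).

If $a=1$, a task with lead at least two has $\Gamma_j=0$, whereas a due task has $\Gamma_j>0$. By (P1), every offer in a busy period has lead at most one. The last claim of Lemma 3 gives part (ii).

*Step 3: the additive bound.* By part (ii), we may assume $a<1$. Let $u_t$ be the largest weight of an unresolved due task in period $t$, or zero if there is none. Let $y(t)$ be the lead of the task that receives the offer, or zero if there is no offer. Period $t$ is busy exactly for $\tau\le u_t$. The second claim of Lemma 3 and (16) give
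$$J^{(2)}\le\varphi V^*+a\,\mathbb E\sum_tu_t\,y(t).\tag{17}$$

Fix a period with $u=u_t>0$ and $y=y(t)\ge1$. Let $j$ receive the offer, and let $i$ be an unresolved due task of weight $u$. In $\Gamma_j\ge\Gamma_i$, the term for the pair $\{i,j\}$ cancels, leaving
$$u\le w_j\bar a^{y}+\sum_{l\ne i,j}\mathbb E\bigl[\min\{Z_j,Z_l\}-\min\{u,Z_l\}\bigr].\tag{18}$$
If $l$ is due, then $Z_l\le u$ and its summand is nonpositive. Every other summand is at most $\mathbb E[Z_l\mathbf 1\{Z_j>u\}]$.

If $u\le w_j\bar a^{y/2}$, then $uy\le w_jy\bar a^{y/2}$. Otherwise, $Z_j>u$ implies $y<2G$, and we multiply (18) by $y$. In both cases,
$$uy\le\sum_{l:\,y_l\ge1}w_l\Bigl(y_l\bar a^{y_l/2}+2\,\mathbb E\bigl[G\bar a^{(y_l-G)^+}\bigr]\Bigr),$$
with the sum over unresolved tasks. Each task has each positive lead in at most one period. Moreover,
$$\sum_{y\ge1}y\bar a^{y/2}\le\frac1{(1-\sqrt{\bar a})^2}\le\frac4{a^2},\qquad\sum_{y\ge1}\mathbb E\bigl[G\bar a^{(y-G)^+}\bigr]=\mathbb E\Bigl[G^2+\frac{\bar aG}a\Bigr]\le\frac3{a^2}.$$
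Thus $\sum_tu_t\,y(t)\le10w_{\mathcal A}/a^2$ on every path, and (17) completes part (i).

*Step 4: the lower bound.* Fix $a\in(0,1]$, and let $b=\lceil m/(a\varphi)\rceil$. Take $m$ *main* tasks with weight $1$ and work $b$, and $b$ *minor* tasks with weight $\delta=m^{-3}$ and no work. Set $p_i=\kappa_i=\eta=0$ and $c_i=1$.

In each period $t\le b-\sqrt m$, some minor task $i$ is unresolved, and each main task $j$ has lead $y\ge\sqrt m$. Every other minor task contributes at least as much to $\Gamma_i$ as to $\Gamma_j$. The term $\bar a^y$ and the contribution of each other main task to $\Gamma_j$ are at most $\mathbb EZ_j$. Splitting on whether $G\le y/2$ gives
$$\Gamma_i-\Gamma_j\ge\delta-m\,\mathbb EZ_j\ge m^{-3}-2m\bar a^{\lfloor y/2\rfloor}>0$$
for large $m$. By (P1), PCP serves no main task in these periods. Therefore
$$J^{(2)}\ge m\lfloor b-\sqrt m\rfloor+\frac{m(m+1)}{2a}=\frac{m^2}{2a}\Bigl(1+\frac2\varphi+o(1)\Bigr).$$

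For comparison, serve the main tasks first. The $j$th available period has mean $j/a$ and standard deviation at most $\sqrt j/a$. Hence
$$V^*\le\sum_{j=1}^m\Bigl(\max\Bigl\{b,\frac ja\Bigr\}+\frac{\sqrt j}a\Bigr)+\frac{\delta b(m+b)}a=\frac{m^2}{2a}\Bigl(1+\frac1{\varphi^2}+o(1)\Bigr).$$
Since $(1+2/\varphi)/(1+1/\varphi^2)=\varphi$, we have $\liminf J^{(2)}/V^*\ge\varphi$. Also $V^*\ge m^2/(2a)$ and $w_{\mathcal A}=m+o(1)$, so $w_{\mathcal A}/(aV^*)\to0$. Part (i) then shows that the ratio converges to $\varphi$. ∎
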